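\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\id}{\mathds{1}}
\newcommand{\R}{\mathds{R}}
\newcommand{\Sp}{\mathrm{Sp}_{2m}(\R)}
\newcommand{\eps}{\varepsilon}
\newcommand{\nin}{\bar n_{\mathrm{in}}}
\newcommand{\bR}{\hat{\mathbf R}}
\newcommand{\br}{\mathbf r}
\newcommand{\bd}{\mathbf d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}

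\title{\textbf{Efficient learning of bosonic Gaussian unitaries:\\ a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian unitaries describe the interferometers, squeezers and displacements of
quantum optics. A theorem of Fanizza, Iyer, Lee, Mele and Mele says that an unknown
$m$-mode Gaussian unitary can be learned in polynomial time to small
energy-constrained diamond distance, and that $2m+2$ queries suffice when the probes
are energetic enough. We give a short, self-contained proof. Instead of bounding the
errors in the parameters, we follow the residual unitary that is left when the
estimate is undone. The unknown squeezing then cancels from every step after the
first, and the proof reduces to four elementary lemmas. One of them is the required
continuity bound for the diamond distance, which we prove directly. We recover the
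original query bound for all values of its parameters, and we lower its dependence
on the squeezing bound $z$ from $z^8$ to $z^2$.
\end{abstract}

\section{Introduction}

Tomography of general continuous-variable systems is very costly, even under an
energy constraint, but Gaussian states can be learned with polynomial
resources~\cite{Mele}. The corresponding processes are the Gaussian unitaries
$G_{\br,S}=D_{\br}U_S$, specified by a displacement vector $\br$ and a symplectic
matrix $S$.

Fanizza, Iyer, Lee, Mele and Mele~\cite{FILMM} gave the first efficient algorithm
for learning them in the energy-constrained diamond norm. Their analysis bounds the
additive errors $\tilde S-S$ and $\tilde\br-\br$. It carries these errors through a
perturbation theory for matrix square roots, a conversion to multiplicative error,
and a block covariance computation. It ends by applying two continuity bounds of
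Becker, Datta, Lami and Rouz\'e~\cite{BDLR}. This paper asks:
\begin{center}
\emph{How much of this analysis does the theorem need?}
\end{center}
Most of it can be dropped if the error is measured differently from the start.

\subsection{Main results}

\begin{theorem}[Informal, see Theorem~\ref{thm:main} and Remark~\ref{rem:count}]
Let $m\in\mathds N$, $z\ge1$, $\bar n,\nin>0$ and $\eps,\delta\in(0,1)$. There is an
algorithm with the following specification.
\begin{itemize}
\item \textbf{Given:} queries to an $m$-mode Gaussian unitary $G_{\br,S}$ with
$\norm S_\infty\le z$.
\item \textbf{Using:} Gaussian probes of mean photon number at most $\nin$, Gaussian
measurements,
\[
N_{\mathrm{tot}}=\mathcal O\left(\Bigl(m+\log\frac1\delta\Bigr)
\Bigl(1+\frac{m^2z^2(\bar n+m)^2}{\nin\,\eps^4}\Bigr)\right)
\]
queries, and classical time $\mathcal O(mN_{\mathrm{tot}}+m^3)$.
\item \textbf{Outputs:} a Gaussian unitary that, with probability at least
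$1-\delta$, is within $\eps$ of $G_{\br,S}$ in the diamond distance constrained to
mean photon number $\bar n$.
\end{itemize}
Once $\nin$ exceeds an explicit polynomial in the other parameters, $2m+2$ queries
suffice.
\end{theorem}

Corollary~\ref{cor:original} derives the guarantee of~\cite[Theorem~6.1]{FILMM}
under the same hypotheses and with the same query count, constants included. Our
estimator for $S$ is the one in~\cite{FILMM}. The displacement stage differs: we undo
$\tilde S$ after the query instead of before it, and we then make a Bell measurement.
Some change to this stage is needed to respect the input energy constraint
(Remark~\ref{rem:order}).

\subsection{Technical overview}

Let $(\tilde\br,\tilde S)$ be the estimate. Up to a phase, the \emph{residual
unitary} is
\begin{equation}\label{eq:residual}
G_{\tilde\br,\tilde S}^\dagger\,G_{\br,S}=D_{\bd}U_M,\qquad
M\coloneqq\tilde S^{-1}S,\qquad \bd\coloneqq\tilde S^{-1}(\br-\tilde\br).
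\end{equation}
We bound $M-\id$ and $\bd$, and never bound $\tilde S-S$ or $\tilde\br-\br$. There
are four steps.
\begin{enumerate}
\item \emph{Symplectic estimation (Lemma~\ref{lem:estimate}).} Coherent probes give
a matrix $\hat S$ whose relative error $S^{-1}\hat S-\id$ is Gaussian. One tail bound
controls it. The bound $z$ is used only here.
\item \emph{Regularization (Lemma~\ref{lem:round}).} The rounding map commutes with
left multiplication by $S$. It therefore suffices to study it near the identity,
where it is a power series.
\item \emph{Displacement estimation (Lemma~\ref{lem:displace}).} The measured
observable is a constant, plus a squeezed quadrature, plus a term linear in $M-\id$.
The triangle inequality bounds its noise.
\item \emph{End-to-end guarantee (Lemma~\ref{lem:continuity}).} Both factors of the
residual unitary have small generators. The Cauchy--Schwarz inequality shows that
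they barely move a state of bounded energy.
\end{enumerate}
The table lists the parts of the original proof that are replaced.
\begin{center}\small
\begin{tabular}{@{}p{0.60\textwidth}p{0.33\textwidth}@{}}
\toprule
In~\cite{FILMM} & Here\\
\midrule
Integral formula and Lipschitz bound for the matrix root, and the rounding error
(Lemmas 2.2, 4.3; Propositions 4.1--4.3) & Cancellation of $S$, and the logarithm
series\\[2pt]
Additive to multiplicative error (Lemmas 6.1, 6.2) & Not needed\\[2pt]
The $4m\times4m$ output covariance (Lemma 5.1, Appendix A) & One triangle
inequality\\[2pt]
Two bounds quoted from~\cite{BDLR}, a bound on the output energy, and their
combination (Propositions 2.1, 2.2; Lemma 6.3) & One lemma, proved directly\\
\bottomrule
\end{tabular}
\end{center}
Beyond the textbook Gaussian formalism, we use only the series for the matrix
logarithm and the tail bound for the length of a Gaussian vector.

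\subsection{Related work}

\paragraph{Learning Gaussian unitaries.}
The closest work is~\cite{FILMM}. We take from it the problem, the two-stage design,
the choice of probes and the rounding map. Coherent-probe tomography of Gaussian
processes is older~\cite{Wang}. Reading a displacement by a Bell measurement on
two-mode squeezed vacuum is the idea of continuous-variable dense coding~\cite{BK};
see also~\cite{DLP}. Our contribution is the analysis.

\paragraph{Symplectic rounding.}
The rounded matrix is the symplectic factor of a generalized polar
decomposition~\cite{HMT}, a construction also used in accelerator
physics~\cite{Dragt}. Its compatibility with left multiplication by symplectic
matrices is not new. We use that property to remove $S$ from the error analysis.

\paragraph{Continuity bounds.}
Lemma~\ref{lem:continuity} is a version, near the identity,
of~\cite[Eqs.~(3) and~(4)]{BDLR}. Bounding the change of an overlap by the mean
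energy is the idea behind the speed limits in~\cite{ML,Winter,BDLR}. Van
Luijk~\cite{vL} makes systematic use of energy growth along the evolution in such
estimates.

\paragraph{Connections to related learning tasks.}
Applying the inverse of a learned symplectic matrix before measuring is the basis of
the Gaussian state tomography of Bittel et al.~\cite{Bittel}, who also work with
relative errors. Zhao and Zhuang~\cite{ZZ} use such a correction to learn families of
non-Gaussian unitaries. The report~\cite[Section~10.30.38]{Senge} lists a result on
learning non-unitary Gaussian channels. We have not seen its proof and make no
comparison with it.

\subsection{Discussion and open problems}

The factor $\eps^{-4}$ comes from the square root in Lemma~\ref{lem:continuity}. As
is known for related bounds~\cite{BDLR}, this root cannot be removed. For large $k$,
a phase shift by $\pi/k$ moves the Fock superposition
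$\sqrt{1-\bar n/k}\,\ket0+\sqrt{\bar n/k}\,\ket k$ by trace distance
$\Theta(\sqrt{\bar n/k})$. A better dependence on $\eps$ should therefore be sought
in the estimation step. We do not address the optimal query complexity.

\section{Preliminaries}

\paragraph{Notation.}
We use $\norm\cdot_\infty$ for the operator norm, $\norm\cdot_2$ for the Euclidean
and Hilbert--Schmidt norms, and $\norm\cdot$ for the norm of a Hilbert-space vector.
Let
\[
\Omega\coloneqq\bigoplus_{j=1}^m\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
Z\coloneqq\bigoplus_{j=1}^m\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\chi\coloneqq\sqrt{2m}+\sqrt{2\log(2/\delta)},
\]
where $\delta\in(0,1)$ is the allowed failure probability. The group $\Sp$ consists
of the real matrices $S$ with $S^\top\Omega S=\Omega$.

\subsection{Continuous-variable systems}

The following material is standard~\cite{Serafini}. The quadratures
$\bR=(\hat x_1,\hat p_1,\dots,\hat x_m,\hat p_m)^\top$ satisfy
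$[\hat R_j,\hat R_k]=i\Omega_{jk}$. With $a_j=(\hat x_j+i\hat p_j)/\sqrt2$, the photon
number $\hat N=\sum_ja_j^\dagger a_j$ satisfies $\sum_j\hat R_j^2=2\hat N+m$.

\paragraph{Gaussian unitaries.}
For $\br\in\R^{2m}$ and $S\in\Sp$, the unitary $G_{\br,S}=D_{\br}U_S$, with
$D_{\br}=e^{-i\br^\top\Omega\bR}$, is determined up to a phase by
\[
G_{\br,S}^\dagger\,\bR\,G_{\br,S}=S\bR+\br .
\]
Composing these affine maps gives~\eqref{eq:residual}. We write $\mathcal G_{\br,S}$
for the associated channel. If $A$ is real symmetric and $H=\frac12\bR^\top A\bR$,
then $e^{-itH}=U_{\exp(t\Omega A)}$ up to a phase. The Schwartz functions lie in the
domain of $H$ and are preserved by $e^{-itH}$~\cite[Chapter~4]{Folland}.

\paragraph{Probes and measurements.}
The coherent state $\ket{\mathbf x}$ with mean $\mathbf x\in\R^{2m}$ has mean photon
number $\norm{\mathbf x}_2^2/2$. Heterodyne detection of $G_{\br,S}\ket{\mathbf x}$
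returns a sample from
\begin{equation}\label{eq:het}
\mathcal N\bigl(\br+S\mathbf x,\ (SS^\top+\id)/2\bigr).
\end{equation}
For $\nu\ge1$, let $\Phi_\nu$ be the product of $m$ two-mode squeezed vacua, with
signal quadratures $\bR$ and idler quadratures $\bR'$. It is the centered pure
Gaussian state in which $(\bR,\bR')$ has symmetrized second moments
\begin{equation}\label{eq:tmsv}
\begin{pmatrix}(\nu-\frac12)\id&\sqrt{\nu(\nu-1)}\,Z\\[2pt]
\sqrt{\nu(\nu-1)}\,Z&(\nu-\frac12)\id\end{pmatrix}.
\end{equation}
Its mean photon number, idlers included, is $2m(\nu-1)$. Measuring commuting linear
combinations of quadratures in a Gaussian state gives a Gaussian outcome.

\subsection{Linear algebra and matrix analysis}

The \emph{symplectic adjoint} $A^\sharp\coloneqq\Omega^\top A^\top\Omega$ is a linear
involution that fixes $\id$, reverses products and preserves the operator norm. A
real matrix $S$ is symplectic exactly when $S^\sharp S=\id$. For symplectic $S$ we
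thus have $S^{-1}=S^\sharp$, and so
\begin{equation}\label{eq:inverse}
\norm{S^{-1}}_\infty=\norm S_\infty,\qquad
\norm{S^{-1}-\id}_\infty=\norm{S-\id}_\infty .
\end{equation}

\begin{fact}[{Matrix logarithm, see~\cite[Chapter~11]{Higham}}]\label{fact:log}
If $\norm{B-\id}_\infty\le t<1$, the principal logarithm of $B$ is
$\log B=-\sum_{k\ge1}(\id-B)^k/k$. It satisfies $e^{\log B}=B$ and
$\log(B^{-1})=-\log B$.
\end{fact}

Working term by term in this series gives
\begin{equation}\label{eq:log}
(\log B)^\sharp=\log(B^\sharp),\qquad e^{\norm{\log B}_\infty}\le\frac1{1-t}.
\end{equation}

\subsection{Concentration inequalities}

\begin{fact}[{Length of a Gaussian vector, see~\cite[Eq.~(1.1)]{LM}}]\label{fact:tail}
Let $g\sim\mathcal N(0,\Sigma)$, in any dimension. With probability at least
$1-\delta/2$, we have
$\norm g_2\le\sqrt{\Tr\Sigma}+\sqrt{2\norm\Sigma_\infty\log(2/\delta)}$. This bound is
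at most $\sigma\chi$ if $\Tr\Sigma\le2m\sigma^2$ and $\norm\Sigma_\infty\le\sigma^2$.
\end{fact}

\subsection{Energy-constrained diamond distance}

For channels $\mathcal A$ and $\mathcal B$ on $m$ modes, one
defines~\cite{Shirokov,Winter}
\[
\norm{\mathcal A-\mathcal B}_{\diamond,\bar n}\coloneqq
\sup_\rho\norm{((\mathcal A-\mathcal B)\otimes\Id)(\rho)}_1 .
\]
Here $\norm\cdot_1$ is the trace norm, and $\rho$ ranges over states of the modes and
an arbitrary ancilla with $\Tr[\rho(\hat N\otimes\id)]\le\bar n$. By purification,
pure states suffice. The value does not change if both channels are followed by the
same unitary. We also use that the trace distance between the states given by unit
vectors $\phi,\psi$ is $\sqrt{1-|\langle\phi,\psi\rangle|^2}\le\norm{\phi-\psi}$.

\section{The Gaussian unitary tomography problem}

\begin{problem}[{\cite[Problem~1]{FILMM}}]\label{prob}
The parameters $m,N_{\mathrm{tot}}\in\mathds N$, $z\ge1$, $\bar n,\nin>0$ and
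$\eps,\delta\in(0,1)$ are known. An algorithm must meet the following specification.
\begin{itemize}
\item \textbf{Given:} queries to $G_{\br,S}$, where $\br\in\R^{2m}$ is arbitrary and
$S\in\Sp$ has $\norm S_\infty\le z$.
\item \textbf{Using:} at most $N_{\mathrm{tot}}$ queries, each on a state of mean
photon number at most $\nin$.
\item \textbf{Outputs:} $\tilde\br\in\R^{2m}$ and $\tilde S\in\Sp$ such that
$\frac12\norm{\mathcal G_{\tilde\br,\tilde S}-\mathcal G_{\br,S}}_{\diamond,\bar n}
\le\eps$ with probability at least $1-\delta$.
\end{itemize}
\end{problem}

\section{Learning the symplectic component}

\subsection{Estimation in relative error}

Fix $\eta>0$, and let $e_1,\dots,e_{2m}$ be the standard basis of $\R^{2m}$. Query
$G_{\br,S}$ on $N_S$ copies of each of the coherent states
$\ket0,\ket{\eta e_1},\dots,\ket{\eta e_{2m}}$, and heterodyne the outputs. From the
sample means $\bar Y_0,\dots,\bar Y_{2m}$, form
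\begin{equation}\label{eq:Shat}
\hat S\coloneqq\eta^{-1}\,[\,\bar Y_1-\bar Y_0,\ \dots,\ \bar Y_{2m}-\bar Y_0\,].
\end{equation}

\begin{lemma}[Relative error of the raw estimate]\label{lem:estimate}
With probability at least $1-\delta/2$,
\[
\norm{S^{-1}\hat S-\id}_\infty\le\frac{2\sqrt m\,z\chi}{\eta\sqrt{N_S}}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:het}, the vectors $g_i\coloneqq S^{-1}(\bar Y_i-\mathbb E\bar Y_i)$ are
independent centered Gaussians with covariance
$\Sigma_0=(\id+S^{-1}S^{-\top})/(2N_S)$. By~\eqref{eq:inverse},
$\norm{\Sigma_0}_\infty\le z^2/N_S$. The columns of $\eta(S^{-1}\hat S-\id)$ are
$g_i-g_0$. Stacked, they form a centered Gaussian vector with covariance
$(\id+J)\otimes\Sigma_0$, where $J$ is the $2m\times2m$ all-ones matrix. Since
$\norm{\id+J}_\infty\le\Tr(\id+J)=4m$, Fact~\ref{fact:tail} applies with
$\sigma^2=4mz^2/N_S$. This gives the bound in Hilbert--Schmidt norm, and hence in
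operator norm.
\end{proof}

\subsection{Regularization near the identity}

Let $T\coloneqq\hat S^\sharp\hat S$. When $\norm{T-\id}_\infty<1$, define
\begin{equation}\label{eq:Stilde}
\tilde S\coloneqq\hat S\,T^{-1/2}=\hat S\,e^{-L/2},\qquad L\coloneqq\log T .
\end{equation}

\begin{lemma}[Rounding preserves relative error]\label{lem:round}
Whenever $\tilde S$ is defined, it is symplectic. If $S\in\Sp$ and
$\norm{S^{-1}\hat S-\id}_\infty\le\tau\le1/10$, then $\tilde S$ is defined and
$\norm{\tilde S^{-1}S-\id}_\infty\le3\tau$.
\end{lemma}

\begin{proof}
Since $T^\sharp=T$, we have $L^\sharp=L$ by~\eqref{eq:log}. Hence
$\tilde S^\sharp\tilde S=e^{-L/2}e^Le^{-L/2}=\id$.

For the second claim, write $\hat S=SA$, so that $\norm{A-\id}_\infty\le\tau$. The
matrix $S$ cancels from $T=A^\sharp S^\sharp SA=A^\sharp A$. Therefore
$\norm{T-\id}_\infty\le2\tau+\tau^2<1$. As $S^{-1}\tilde S=Ae^{-L/2}$, equations
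\eqref{eq:inverse} and~\eqref{eq:log} give
\[
\norm{\tilde S^{-1}S-\id}_\infty=\norm{Ae^{-L/2}-\id}_\infty
\le(1+\tau)e^{\norm L_\infty/2}-1
\le\frac{1+\tau}{\sqrt{1-2\tau-\tau^2}}-1\le3\tau .
\]
After squaring, the last inequality reads $\tau(2-5\tau-24\tau^2-9\tau^3)\ge0$, which
holds for $0\le\tau\le1/10$.
\end{proof}

\section{Learning the displacement component}\label{sec:displace}

Fix $\tilde S\in\Sp$ and $\nu\ge1$. Prepare $\Phi_\nu$, and apply $G_{\br,S}$ followed
by $U_{\tilde S}^\dagger$ to the signal modes. Then make the Bell measurement of the
$2m$ observables $\bR-Z\bR'$, which commute because $Z\Omega Z=-\Omega$. Let $\bar Y$
be the mean outcome of $N_r$ repetitions, and set $\tilde\br\coloneqq\tilde S\bar Y$.

\begin{lemma}[Residual displacement]\label{lem:displace}
Let $M$ and $\bd$ be as in~\eqref{eq:residual}. If $\norm{M-\id}_\infty\le\mu$, then
with probability at least $1-\delta/2$,
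\[
\norm\bd_2\le\frac{(1+\nu\mu)\chi}{\sqrt{\nu N_r}}.
\]
\end{lemma}

\begin{proof}
In the Heisenberg picture, each repetition measures
\[
\tilde S^{-1}(S\bR+\br)-Z\bR'=\tilde S^{-1}\br+(\bR-Z\bR')+(M-\id)\bR
\]
in the state $\Phi_\nu$. The outcome is therefore Gaussian with mean
$\tilde S^{-1}\br$. By the triangle inequality and~\eqref{eq:tmsv}, its standard
deviation along any unit vector $v$ is at most
\[
\norm{v^\top(\bR-Z\bR')\Phi_\nu}+\norm{v^\top(M-\id)\bR\,\Phi_\nu}
\le\bigl(\sqrt\nu-\sqrt{\nu-1}\bigr)+\mu\sqrt{\nu-\tfrac12}
\le\frac{1+\nu\mu}{\sqrt\nu}.
\]
Now apply Fact~\ref{fact:tail} to $\bd=\tilde S^{-1}\br-\bar Y$, with
$\sigma=(1+\nu\mu)/\sqrt{\nu N_r}$.
\end{proof}

The next two remarks are not used in the proof.

\begin{remark}[Placement of the correction]\label{rem:order}
Algorithm~1 of~\cite{FILMM} queries the unitary on $U_{\tilde S}^\dagger\Phi_\nu$,
whereas the proof there counts the photons of $\Phi_\nu$. The difference can be
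large. For $m=\nu=1$ and $s=\norm{\tilde S}_\infty$, the first state has mean photon
number $(s-1/s)^2/4$, while the second is the vacuum. With the correction placed
after the query, the probe is $\Phi_\nu$ itself.
\end{remark}

\begin{remark}[Implementation without active squeezing]
As in~\cite{FILMM}, squeezing is needed only to prepare the probes. The correction
and the Bell measurement together measure $C\hat{\mathbf Q}$, where
$\hat{\mathbf Q}=(\bR,\bR')$ and $C=[\tilde S^{-1},-Z]$. Put
$\Omega'=\Omega\oplus\Omega$ and $B=(CC^\top)^{-1/2}C$. Then $BB^\top=\id$ and
$B\Omega'B^\top=0$. So $B\hat{\mathbf Q}$ and $B\Omega'\hat{\mathbf Q}$ are the
positions and momenta at the output of a passive interferometer. It suffices to
homodyne these positions and multiply the outcome by $(CC^\top)^{1/2}$.
\end{remark}

\section{End-to-end learning of Gaussian unitaries}

\subsection{Gaussian unitaries close to the identity}

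\begin{lemma}[From the residual to the diamond distance]\label{lem:continuity}
Let $\bd\in\R^{2m}$ and $M\in\Sp$, with $\norm{M-\id}_\infty\le\mu\le1/2$. Then
\[
\tfrac12\norm{\mathcal G_{\bd,M}-\Id}_{\diamond,\bar n}
\le\sqrt{2(2\bar n+m)\mu}+\sqrt{2\bar n+1}\,\norm\bd_2 .
\]
\end{lemma}

\begin{proof}
Let $\psi$ be a unit vector of the modes and an ancilla, with mean photon number at
most $\bar n$. For any choice of the phase of $U_M$, the trace distance between the
two outputs is at most
\[
\norm{D_{\bd}U_M\psi-\psi}\le\norm{U_M\psi-\psi}+\norm{D_{\bd}\psi-\psi}.
\]
The normalized projections of $\psi$ onto $\hat N\le k$ converge to $\psi$ and obey
the same energy bound. We may thus assume that $\psi$ is a finite sum of Fock states
tensored with ancilla vectors. This justifies the use of unbounded operators below.

\medskip\noindent\emph{Step 1 (Symplectic contribution).}
Let $X=\log M$. Then $X^\sharp=\log(M^{-1})=-X$, which says that
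$A\coloneqq\Omega^\top X$ is symmetric. So we may take $U_M=e^{-iH}$ with
$H=\frac12\bR^\top A\bR$. Put $\alpha=\norm A_\infty=\norm X_\infty$ and
$\psi_t=e^{-itH}\psi$. Write $\norm{\bR\psi}^2=\sum_j\norm{\hat R_j\psi}^2$, which is
at most $2\bar n+m$. Since $e^{itH}\bR e^{-itH}=e^{tX}\bR$, we have
$\norm{\bR\psi_t}\le e^{\alpha t}\norm{\bR\psi}$ for $t\ge0$. Now differentiate the
\emph{squared} distance, and let one quadrature act on each side of the inner
product. By Cauchy--Schwarz,
\[
\frac{d}{dt}\norm{\psi_t-\psi}^2\le2|\langle\psi,H\psi_t\rangle|
=\Bigl|\sum_{j,k}A_{jk}\langle\hat R_j\psi,\hat R_k\psi_t\rangle\Bigr|
\le\alpha\norm{\bR\psi}\,\norm{\bR\psi_t}\le\alpha e^{\alpha t}(2\bar n+m).
\]
Integrating over $[0,1]$ gives $\norm{U_M\psi-\psi}^2\le(e^\alpha-1)(2\bar n+m)$.
By~\eqref{eq:log}, $e^\alpha-1\le\mu/(1-\mu)\le2\mu$.

\medskip\noindent\emph{Step 2 (Displacement contribution).}
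We can write $\bd^\top\Omega\bR=\norm\bd_2(b+b^\dagger)/\sqrt2$, where
$b=\sum_jc_ja_j$ and $\sum_j|c_j|^2=1$. Then
$\norm{b\psi}^2\le\sum_j\norm{a_j\psi}^2\le\bar n$ and
$\norm{b^\dagger\psi}^2=\norm{b\psi}^2+1$. Since $|e^{-ix}-1|\le|x|$ for real $x$,
\[
\norm{D_{\bd}\psi-\psi}^2\le\norm{\bd^\top\Omega\bR\,\psi}^2
\le\norm\bd_2^2\bigl(\norm{b\psi}^2+\norm{b^\dagger\psi}^2\bigr)
\le(2\bar n+1)\norm\bd_2^2.\qedhere
\]
\end{proof}

\subsection{Query complexity of learning Gaussian unitaries}

\begin{algorithm}[H]
\caption{Learning a Gaussian unitary, with parameters $\eta,\nu,N_S,N_r$}\label{algo}
\begin{algorithmic}[1]
\State Make $(2m+1)N_S$ queries on coherent states, and compute $\hat S$
by~\eqref{eq:Shat}.
\State If $\norm{\hat S^\sharp\hat S-\id}_\infty<1$, compute $\tilde S$
by~\eqref{eq:Stilde}. Otherwise set $\tilde S=\id$.
\State Make $N_r$ queries on $\Phi_\nu$, and compute $\tilde\br$ as in
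Section~\ref{sec:displace}.
\State \textbf{Return} $(\tilde\br,\tilde S)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Learning in energy-constrained diamond norm]\label{thm:main}
In the setting of Problem~\ref{prob}, let
\[
0<\eta\le\sqrt{\nin},\qquad 1\le\nu\le1+\frac{\nin}{2m},\qquad
0<\mu\le\frac{\eps^2}{32(2\bar n+m)},
\]
and let the integers $N_S$ and $N_r$ satisfy
\begin{equation}\label{eq:counts}
N_S\ge\frac{36\,mz^2\chi^2}{\eta^2\mu^2},\qquad
N_r\ge\frac{2(2\bar n+1)(1+\nu\mu)^2\chi^2}{\nu\eps^2}.
\end{equation}
Then Algorithm~\ref{algo} solves Problem~\ref{prob} with
$N_{\mathrm{tot}}=(2m+1)N_S+N_r$ queries.
\end{theorem}

\begin{proof}
The probes have mean photon number $0$, $\eta^2/2$ or $2m(\nu-1)$, and each of these
is at most $\nin$. By Lemma~\ref{lem:round}, the output $\tilde S$ is always
symplectic.

Lemmas~\ref{lem:estimate} and~\ref{lem:round}, with $\tau=\mu/3$, give
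$\norm{M-\id}_\infty\le\mu$ with probability at least $1-\delta/2$. Conditioned on any
such $\tilde S$, Lemma~\ref{lem:displace} gives
$\sqrt{2\bar n+1}\,\norm\bd_2\le\eps/\sqrt2$ with probability at least $1-\delta/2$.
Both bounds thus hold with probability at least $1-\delta$. When they do, unitary
invariance, \eqref{eq:residual} and Lemma~\ref{lem:continuity} yield
\[
\tfrac12\norm{\mathcal G_{\tilde\br,\tilde S}-\mathcal G_{\br,S}}_{\diamond,\bar n}
=\tfrac12\norm{\mathcal G_{\bd,M}-\Id}_{\diamond,\bar n}
\le\frac\eps4+\frac\eps{\sqrt2}<\eps.\qedhere
\]
\end{proof}

It remains to check that every parameter choice allowed in~\cite{FILMM} is covered.

\begin{corollary}[{The bound of~\cite[Theorem~6.1]{FILMM}}]\label{cor:original}
Let $\eta$ and $\nu$ be as in Theorem~\ref{thm:main}, and suppose that
\begin{align*}
0<\eps_S&\le\frac{\eps^2}{2592\,mz(\bar n+1)},&
N_S&\ge\frac{324\,mz^6\bigl(\sqrt{2m}+\sqrt{2\log(2m/\delta)}\bigr)^2}{\eta^2\eps_S^2},\\
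0<\eps_r&\le\frac{\eps}{2\sqrt2\sqrt{z^2\bar n+1}},&
N_r&\ge\frac{\bigl(1+2\nu z\eps_S+6(\nu z\eps_S)^2\bigr)
\bigl(\sqrt{2m}+\sqrt{\log(2/\delta)}\bigr)^2}{\nu\eps_r^2}.
\end{align*}
Then Algorithm~\ref{algo} solves Problem~\ref{prob} with $(2m+1)N_S+N_r$ queries.
\end{corollary}

\begin{proof}
Take $\mu=z\eps_S$, which is admissible because $2\bar n+m\le2m(\bar n+1)$. The first
condition in~\eqref{eq:counts} becomes $N_S\ge36m\chi^2/(\eta^2\eps_S^2)$, and it
holds with a factor $9z^6$ to spare. The second follows by multiplying the three
inequalities
\begin{gather*}
(1+\nu\mu)^2\le1+2\nu\mu+6(\nu\mu)^2,\\
\frac{\chi^2}2\le\bigl(\sqrt{2m}+\sqrt{\log(2/\delta)}\bigr)^2,\qquad
\frac{4(2\bar n+1)}{\eps^2}\le\frac1{\eps_r^2}.\qedhere
\end{gather*}
\end{proof}

\begin{remark}[Explicit query counts]\label{rem:count}
Take $\eta=\sqrt{\nin}$, $\mu=\eps^2/(32(2\bar n+m))$ and
$\nu=\min\{1/\mu,\,1+\nin/(2m)\}$. Then $\nu\mu\le1$ and $1/\nu\le\mu+2m/\nin$. The
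smallest integers allowed by~\eqref{eq:counts} therefore satisfy
\[
N_S\le1+\frac{36\cdot32^2\,mz^2(2\bar n+m)^2\chi^2}{\nin\eps^4},\qquad
N_r\le1+\frac{\chi^2}4+\frac{16m(2\bar n+1)\chi^2}{\nin\eps^2}.
\]
Since $\chi^2=\mathcal O(m+\log(1/\delta))$, this gives the count stated in the
introduction.

For energetic probes, take instead $\mu=\eps^2/(32(2\bar n+1)\chi^2)$ and
$\nu=1/\mu$. This $\mu$ is admissible because $\chi^2\ge2m$, and the bound on $N_r$
in~\eqref{eq:counts} equals $1/4$. If $\nin\ge36mz^2\chi^2/\mu^2$, then $\nu$ is
admissible and the bound on $N_S$ is at most $1$. So $N_S=N_r=1$ is allowed, and
$N_{\mathrm{tot}}=2m+2$.
\end{remark}

\begin{remark}[Time efficiency]
We count arithmetic operations as in~\cite{FILMM}. Updating a sample mean costs
$\mathcal O(m)$ per query. The remaining work is a constant number of matrix products,
inversions, norm computations and principal square roots. Each costs $\mathcal O(m^3)$,
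the last by the Schur method~\cite[Chapter~6]{Higham}. The classical time is therefore
$\mathcal O(mN_{\mathrm{tot}}+m^3)$.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{Mele} F.~A. Mele, A.~A. Mele, L.~Bittel, J.~Eisert, V.~Giovannetti, L.~Lami,
L.~Leone, and S.~F.~E. Oliviero. Learning quantum states of continuous-variable
systems. \emph{Nature Physics} 21, 2002--2008 (2025).

\bibitem{FILMM} M.~Fanizza, V.~Iyer, J.~Lee, A.~A. Mele, and F.~A. Mele. Efficient
learning of bosonic Gaussian unitaries. arXiv:2510.05531 (2025).

\bibitem{BDLR} S.~Becker, N.~Datta, L.~Lami, and C.~Rouz\'e. Energy-constrained
discrimination of unitaries, quantum speed limits and a Gaussian Solovay--Kitaev
theorem. \emph{Phys. Rev. Lett.} 126, 190504 (2021). arXiv:2006.06659.

\bibitem{Wang} X.-B. Wang et al. Efficient tomography of quantum-optical Gaussian
processes probed with a few coherent states. \emph{Phys. Rev. A} 88, 022101 (2013).

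\bibitem{BK} S.~L. Braunstein and H.~J. Kimble. Dense coding for continuous
variables. \emph{Phys. Rev. A} 61, 042302 (2000).

\bibitem{DLP} G.~M. D'Ariano, P.~Lo~Presti, and M.~G.~A. Paris. Using entanglement
improves the precision of quantum measurements. \emph{Phys. Rev. Lett.} 87, 270404
(2001).

\bibitem{HMT} N.~J. Higham, C.~Mehl, and F.~Tisseur. The canonical generalized polar
decomposition. \emph{SIAM J. Matrix Anal. Appl.} 31, 2163--2180 (2010).

\bibitem{Dragt} A.~J. Dragt. \emph{Lie Methods for Nonlinear Dynamics with
Applications to Accelerator Physics}. Book manuscript, University of Maryland.

\bibitem{ML} N.~Margolus and L.~B. Levitin. The maximum speed of dynamical evolution.
\emph{Physica D} 120, 188--195 (1998).

\bibitem{Winter} A.~Winter. Energy-constrained diamond norm with applications to the
uniform continuity of continuous variable channel capacities. arXiv:1712.10267 (2017).

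\bibitem{vL} L.~van Luijk. Energy-limited quantum dynamics. \emph{Commun. Math.
Phys.} 406, 120 (2025). arXiv:2405.10259.

\bibitem{Bittel} L.~Bittel, F.~A. Mele, J.~Eisert, and A.~A. Mele. Energy-independent
tomography of Gaussian states. arXiv preprint (2025).

\bibitem{ZZ} X.~Zhao and Q.~Zhuang. Efficient learning of bosonic unitaries beyond
the Gaussian class. arXiv:2607.27534 (2026).

\bibitem{Senge} S.~Senge. LAIF: Autoresearch for the rest of us. A framework for open
computational problems, with its results of October and November 2026.
arXiv:2612.01141 (2026).

\bibitem{Serafini} A.~Serafini. \emph{Quantum Continuous Variables: A Primer of
Theoretical Methods}. CRC Press, 2017.

\bibitem{Folland} G.~B. Folland. \emph{Harmonic Analysis in Phase Space}. Princeton
University Press, 1989.

\bibitem{Higham} N.~J. Higham. \emph{Functions of Matrices: Theory and Computation}.
SIAM, 2008.

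\bibitem{LM} G.~Lugosi and S.~Mendelson. Sub-Gaussian estimators of the mean of a
random vector. \emph{Ann. Statist.} 47, 783--794 (2019).

\bibitem{Shirokov} M.~E. Shirokov. On the energy-constrained diamond norm and its
application in quantum information theory. \emph{Probl. Inf. Transm.} 54, 20--33
(2018).

\end{thebibliography}
\end{document}
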